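# How Much Do Attribute Sum-Scores Retain? Worst-Case Limits of Cluster Analysis for Cognitive Diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster analysis for cognitive diagnosis reduces each response vector to $K$ attribute sum-scores. We determine how much this reduction can lose on complete tests whose items are monotone and require at most $r$ attributes each, where $3\le r\le K$. Suppose attribute patterns are uniformly distributed and the test is lengthened by replication. The least information retained about the pattern is then of order $(K/r)\log r$, and is asymptotic to $(K/2r)\log r$ nats when both $r$ and $K/r$ grow. The logarithm of the least number of cluster centers has the same order. The lower bounds need no parametric model. They are matched in the compensatory general diagnostic model (GDM) and, up to a constant factor, in the Reduced RUM. If the expected sum-scores are affine in the attributes, the least number of centers is $r^{K/(r-1)}$ to within a factor $K^3$. With no limit on $r$, there is a complete GDM test whose $2^K$ classes merge into $(K^3+5K+6)/6$ groups, within which the sum-score distributions become indistinguishable.

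**Key words:** cluster analysis, cognitive diagnosis, sum-scores, entropy, lower bounds.

## 1. Introduction

A diagnostic test for $K$ skills is meant to sort examinees into $2^K$ classes. Chiu, Douglas, and Li (2009) proposed doing this without fitting an item response model. For each skill, one counts the correct answers to the items that require it, and then clusters the resulting vectors $\boldsymbol W$. Their consistency theory rests on the $2^K$ class means of $\boldsymbol W$ being distinct. They verified this for the DINA model with a complete Q-matrix, and asked how far the usefulness of $\boldsymbol W$ extends to other models.

Later work treated separation as a property that either holds or fails. It holds for the DINO model (Chiu & Köhn, 2015a). It can fail for the Reduced RUM and the GDM, for which Chiu and Köhn (2015b, 2016) obtained consistency by augmenting the statistic. These results leave open the size of the failure. A few classes might be confused, or nearly all of them might be, and we know of no earlier result that determines the worst case.

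This paper gives a guarantee for $\boldsymbol W$ under every complete monotone test, together with examples showing that the guarantee is essentially the best possible. The answer depends on the largest number $r$ of attributes required by an item. For $r\le2$, all classes are separated. For $r=3$, there may be only $3^{K/2+o(K)}$ centers. For large $r$ and $K/r$, the worst case retains a fraction asymptotic to $(\log_2r)/(2r)$ of the $K$ bits in a uniformly distributed pattern. With 20 attributes and no limit on $r$, the 1,048,576 classes can collapse to 1,351. In our GDM and Reduced RUM examples the entire distributions of $\boldsymbol W$ merge, so changing the distance or the clustering algorithm cannot repair the loss.

Section 2 describes the models and the long-test setting. Section 3 proves the lower bounds, chiefly through an entropy inequality for monotone chains. Section 4 constructs the matching tests and states the combined result as Theorem 5. Section 5 discusses the scope of the results and the gaps that remain.

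## 2. Latent Class Models and Sum-Scores

### 2.1. Monotone Tests

Let $\boldsymbol\alpha\in\{0,1\}^K$ be an attribute pattern. Item $j$ has a nonzero Q-matrix row $\boldsymbol q_j\in\{0,1\}^K$, which we also regard as a set of attributes, and a success probability $p_j(\boldsymbol\alpha)$. The binary responses $Y_1,\dots,Y_J$ are independent given $\boldsymbol\alpha$. We write $\boldsymbol e_k$ for the $k$th unit vector.

**Definition 1.** A test is *monotone* if each $p_j$ is nondecreasing and depends only on the attributes in $\boldsymbol q_j$. It is *complete* if, for every $k$, some item has row $\boldsymbol e_k$ and a nonconstant success probability. Let $\mathcal T(K,r)$ be the class of complete monotone tests with $|\boldsymbol q_j|\le r$ for all $j$.

The requirement on the rows is the one in Lemma 1 of Chiu et al. (2009). Our examples use two of the models reviewed there. For an item with row $\boldsymbol q$, the compensatory GDM (von Davier, 2005) specifies

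$$p(\boldsymbol\alpha)=\sigma\Big(\beta+\sum_{l\in\boldsymbol q}\gamma_l\alpha_l\Big),\qquad \sigma(x)=\frac{e^x}{1+e^x},\quad \gamma_l>0,$$

and the Reduced RUM specifies

$$p(\boldsymbol\alpha)=\pi\prod_{l\in\boldsymbol q}\rho_l^{\,1-\alpha_l},\qquad 0<\pi<1,\quad 0<\rho_l<1.$$

Parameters may differ across items. The strict inequalities ensure that every listed attribute affects its item, so the Q-matrix is correctly specified.

### 2.2. Long Tests

The sum-score vector is $\boldsymbol W=\sum_jY_j\boldsymbol q_j$. Its conditional mean and covariance are

$$\boldsymbol T(\boldsymbol\alpha)=\sum_jp_j(\boldsymbol\alpha)\boldsymbol q_j,\qquad \boldsymbol S(\boldsymbol\alpha)=\sum_jp_j(\boldsymbol\alpha)\{1-p_j(\boldsymbol\alpha)\}\boldsymbol q_j\boldsymbol q_j'.$$

We call the values of $\boldsymbol T$ the *centers*, and denote their number by $C$.

Let $\boldsymbol W^{(n)}$ be the sum-score vector of the test made of $n$ copies of every item, with conditionally independent responses. Whenever $\boldsymbol\alpha$ is random, it is uniform on $\{0,1\}^K$. Entropy $H$ and mutual information $I$ use natural logarithms. The *retained information* is

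$$I_\infty=\liminf_{n\to\infty}I(\boldsymbol\alpha;\boldsymbol W^{(n)}).$$

On a complete test, the single-attribute items alone classify consistently as $n\to\infty$. Any shortfall of $I_\infty$ from $K\log2$ is therefore caused by forming sum-scores.

**Definition 2.** A test *collapses to* a statistic $L(\boldsymbol\alpha)$ if all its success probabilities lie in $(0,1)$ and both $\boldsymbol T$ and $\boldsymbol S$ are functions of $L$.

The first lemma translates facts about these moments into facts about classification.

**Lemma 1.** *Every test satisfies $I_\infty\ge H(\boldsymbol T(\boldsymbol\alpha))$. If a complete test collapses to a statistic $L$ with $\ell$ values, then:*

1. *The laws of $\boldsymbol W^{(n)}$ under any two patterns with the same value of $L$ have total variation distance tending to $0$.*
2. *$C\le\ell$ and $I_\infty\le H(L(\boldsymbol\alpha))\le\log\ell$.*
3. *Every rule based on $\boldsymbol W^{(n)}$, even one that uses the true item parameters, identifies $\boldsymbol\alpha$ with probability at most $\ell2^{-K}+o(1)$.*

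*Proof:* Since $\boldsymbol W^{(n)}/n\to\boldsymbol T(\boldsymbol\alpha)$ in probability, the center can be estimated consistently. Fano's inequality gives the first assertion.

Now suppose the test is complete and collapses to $L$. Given $\boldsymbol\alpha$, the vector $\boldsymbol W^{(n)}$ is a sum of $n$ independent copies of a bounded integer vector whose support contains $\boldsymbol0,\boldsymbol e_1,\dots,\boldsymbol e_K$. For such sums, the lattice local limit theorem (Bhattacharya & Rao, 1976, Section 22) states that

$$\sup_{\boldsymbol w\in\mathbb Z^K}\big|P(\boldsymbol W^{(n)}=\boldsymbol w\mid\boldsymbol\alpha)-\varphi_n(\boldsymbol w)\big|=o(n^{-K/2}),$$

where $\varphi_n$ is the normal density with mean $n\boldsymbol T(\boldsymbol\alpha)$ and covariance $n\boldsymbol S(\boldsymbol\alpha)$. Two patterns with the same $L$ have the same $\varphi_n$. For fixed $A$, the $O(n^{K/2})$ lattice points within distance $A\sqrt n$ of the mean thus contribute $o(1)$ to their total variation distance. By Chebyshev's inequality, the other points have probability at most $\operatorname{tr}\boldsymbol S/A^2$ under either law. Letting $A\to\infty$ proves (1).

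By (1), the posterior of $\boldsymbol\alpha$ given $(L,\boldsymbol W^{(n)})$ converges in mean to the uniform distribution on the level set of $L$. Hence $I(\boldsymbol\alpha;\boldsymbol W^{(n)}\mid L)\to0$, and the chain rule gives the information bound in (2). The bound $C\le\ell$ is immediate. Also by (1), the success probabilities of any rule sum to at most $1+o(1)$ over each level set, which gives (3). □

### 2.3. The Effect of One Attribute

The lower bounds use only the following property of a test.

**Lemma 2.** *Consider a test in $\mathcal T(K,r)$ with $r\ge2$. If $\alpha_l=0$, then $\boldsymbol v=\boldsymbol T(\boldsymbol\alpha+\boldsymbol e_l)-\boldsymbol T(\boldsymbol\alpha)$ satisfies*

$$0\le v_k<v_l\quad(k\ne l),\qquad \sum_kv_k<rv_l.\tag{1}$$

*If $r=2$, then $C=2^K$.*

*Proof:* We have $\boldsymbol v=\sum_{j:\,l\in\boldsymbol q_j}d_j\boldsymbol q_j$, where $d_j\ge0$ is the increase in $p_j$. Thus $v_l=\sum d_j$ and $\sum_kv_k=\sum d_j|\boldsymbol q_j|$. Some item with row $\boldsymbol e_l$ has $d_j>0$, and (1) follows.

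Let $r=2$ and $\boldsymbol s=\boldsymbol\alpha-\boldsymbol\alpha^*\neq\boldsymbol0$. Then

$$\boldsymbol s'\{\boldsymbol T(\boldsymbol\alpha)-\boldsymbol T(\boldsymbol\alpha^*)\}=\sum_j(\boldsymbol s'\boldsymbol q_j)\{p_j(\boldsymbol\alpha)-p_j(\boldsymbol\alpha^*)\}.$$

If $\boldsymbol s$ takes both signs on $\boldsymbol q_j$, then $\boldsymbol s'\boldsymbol q_j=0$. Otherwise the $j$th term is nonnegative by monotonicity. Completeness supplies a positive term, so the two centers differ. □

## 3. Lower Bounds for Monotone Tests

### 3.1. A Bound Without a Parametric Model

The increments in (1) can vary in size and direction from one pattern to another, and each sum-score can depend on every attribute. We therefore need an argument that does not rely on linearity or on a common scale.

The idea is as follows. If the center says little about attribute $l$, the centers can be arranged in long chains whose steps satisfy (1). Long chains for many different attributes force the center to have large entropy. We begin with this second step.

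**Definition 3.** Fix $r\ge1$. An *$l$-chain* is a finite subset of $\mathbb R^K$ that can be ordered so that each consecutive difference $\boldsymbol v$ has nonnegative coordinates and satisfies $\sum_kv_k\le rv_l$.

These conditions on $\boldsymbol v$ are preserved under addition, so a subset of an $l$-chain is an $l$-chain.

**Lemma 3.** *Let $\boldsymbol X\in\mathbb R^K$ and $\Gamma_1,\dots,\Gamma_K$ be jointly distributed random variables, each with finitely many values. Suppose that, for every $l$, the support of $\boldsymbol X$ given any value of $\Gamma_l$ is an $l$-chain. Then*

$$\sum_{l=1}^KH(\boldsymbol X\mid\Gamma_l)\le rH(\boldsymbol X).\tag{2}$$

*Proof:* We use induction on the size of the support of $\boldsymbol X$. The claim is trivial if $\boldsymbol X$ is constant, so assume it is not. Define the cuts $U_{k\theta}=1\{X_k>\theta\}$, and let $h$ be the binary entropy function.

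Fix $l$ and a value $g$ of $\Gamma_l$. List the conditional support of $\boldsymbol X$ in chain order as $\boldsymbol t_1,\dots,\boldsymbol t_a$, and let $F_i$ be the conditional probability of the first $i$ points. Every coordinate is nondecreasing along the chain, so

$$\int_{\mathbb R} H(U_{k\theta}\mid\Gamma_l=g)\,d\theta=\sum_{i<a}h(F_i)(t_{i+1,k}-t_{i,k}).$$

By Definition 3, the sum of these expressions over $k$ is at most $r$ times the one with $k=l$. Averaging over $g$ gives

$$\sum_k\int H(U_{k\theta}\mid\Gamma_l)\,d\theta\le r\int H(U_{l\theta}\mid\Gamma_l)\,d\theta\le r\int H(U_{l\theta})\,d\theta.$$

Summing over $l$, we obtain

$$\sum_k\int\Big\{rH(U_{k\theta})-\sum_lH(U_{k\theta}\mid\Gamma_l)\Big\}\,d\theta\ge0.$$

The integrand vanishes at constant cuts, and the pairs $(k,\theta)$ giving nonconstant cuts have positive finite measure. Hence some nonconstant cut $U$ satisfies

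$$\sum_lH(U\mid\Gamma_l)\le rH(U).\tag{3}$$

Given either value of $U$, the hypothesis of the lemma still holds and $\boldsymbol X$ has smaller support. By induction,

$$\sum_lH(\boldsymbol X\mid\Gamma_l,U)\le rH(\boldsymbol X\mid U).\tag{4}$$

Since $U$ is a function of $\boldsymbol X$, adding (3) and (4) gives (2). □

For $r=1$, the chains are parallel to the axes and (2) is the inequality of Han (1978). In a continuous setting, Bate, Kangasniemi, and Orponen (2019) bound the dimension of a measure from its decompositions into curves with linearly independent directions. Lemma 3 allows the directions for different $l$ to coincide.

The next lemma supplies the chains. Put $\boldsymbol X=\boldsymbol T(\boldsymbol\alpha)$, and measure how well the center predicts attribute $l$ by

$$b_l=E\big|E[2\alpha_l-1\mid\boldsymbol X]\big|.$$

**Lemma 4.** *For a test in $\mathcal T(K,r)$ with $r\ge2$, each $b_l$ is positive. There are functions $\Gamma_l$ of $\boldsymbol\alpha$ that satisfy the hypothesis of Lemma 3 and have $H(\boldsymbol X\mid\Gamma_l)\ge\log(1/b_l)$.*

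*Proof:* Fix $l$. Form a directed multigraph on the centers, with one arc from $\boldsymbol T(\boldsymbol\alpha)$ to $\boldsymbol T(\boldsymbol\alpha+\boldsymbol e_l)$ for each $\boldsymbol\alpha$ with $\alpha_l=0$. Associate both patterns with this arc, so that every pattern belongs to exactly one arc. The graph is acyclic, because the $l$th coordinate increases strictly along arcs.

Let $n_i(\boldsymbol t)$ count the patterns with center $\boldsymbol t$ and $\alpha_l=i$. Then $\boldsymbol t$ has $n_0(\boldsymbol t)$ outgoing arcs and $n_1(\boldsymbol t)$ incoming arcs. At each center, pair as many incoming arcs with outgoing arcs as possible. This partitions the arcs into directed paths, each starting with an unpaired outgoing arc. Since $\sum n_0=\sum n_1$, the number of paths is

$$\sum_{\boldsymbol t}\{n_0(\boldsymbol t)-n_1(\boldsymbol t)\}^+=\frac12\sum_{\boldsymbol t}|n_0(\boldsymbol t)-n_1(\boldsymbol t)|=2^{K-1}b_l.$$

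In particular, $b_l>0$.

Let $\Gamma_l$ be the path containing the arc of $\boldsymbol\alpha$. By Lemma 2, the centers on a path form an $l$-chain. A path visits a center at most once, so at most two patterns are compatible with any value of $(\boldsymbol X,\Gamma_l)$. Consequently,

$$H(\boldsymbol X\mid\Gamma_l)=H(\boldsymbol\alpha)-H(\Gamma_l)-H(\boldsymbol\alpha\mid\boldsymbol X,\Gamma_l)\ge K\log2-\log(2^{K-1}b_l)-\log2.$$

The right side equals $\log(1/b_l)$. □

The two lemmas now give the general guarantee.

**Theorem 1.** *For every test in $\mathcal T(K,r)$ with $r\ge3$,*

$$\min(I_\infty,\log C)\ \ge\ H(\boldsymbol T(\boldsymbol\alpha))\ \ge\ \frac K{2r}\max\Big\{\frac12\log r,\ \log r-\log\log r\Big\}.$$

*Proof:* The first inequality follows from Lemma 1 and $H(\boldsymbol X)\le\log C$. The attributes are independent, so Pinsker's and Jensen's inequalities give

$$H(\boldsymbol X)=I(\boldsymbol\alpha;\boldsymbol X)\ge\sum_lI(\alpha_l;\boldsymbol X)\ge\frac12\sum_lb_l^2.$$

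By Lemmas 3 and 4 and concavity of the logarithm,

$$rH(\boldsymbol X)\ge-\frac12\sum_l\log b_l^2\ge\frac K2\log\frac K{2H(\boldsymbol X)}.$$

With $y=2rH(\boldsymbol X)/K$, this says that $ye^y\ge r$. Since $y\le e^y$, we get $y\ge\frac12\log r$. If $y<\log r-\log\log r$, then $y<\log r$ and $e^y<r/\log r$, contradicting $ye^y\ge r$. □

The final balancing step resembles an argument of Lecomte, Ramakrishnan, and Tan (2022). They showed that order $(K/r)\log r$ Boolean functions of $r$ variables are needed to determine $\sum_l\alpha_l$. Their theorem counts the local functions. Theorem 1 bounds the entropy that remains after arbitrarily many of them have been added together.

### 3.2. A Sharper Count for Affine Means

Suppose now that $\boldsymbol T(\boldsymbol\alpha)=\boldsymbol T(\boldsymbol0)+\boldsymbol M\boldsymbol\alpha$, as happens when every $p_j$ is additive. Then $C$ is the number of distinct subset sums of the columns of $\boldsymbol M$. We first partition these columns, using the local improvement argument of Lovász (1966) after a rescaling of the kind used in paving nonnegative matrices (Berman, Halpern, Kaftal, & Weiss, 1988).

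**Lemma 5.** *Let $r\ge2$ be an integer. If column $l$ of $\boldsymbol M$ satisfies (1) for every $l$, then the columns can be partitioned into $m=r-1$ linearly independent sets, some possibly empty.*

*Proof:* Rescale the columns so that $M_{ll}=1$. The off-diagonal entries of each column then sum to less than $m$. Choose an entrywise positive matrix $\boldsymbol P$ with $P_{kl}\ge M_{kl}$ for $k\ne l$ and with all column sums equal to some $\mu<m$. By the Perron–Frobenius theorem, $\boldsymbol P\boldsymbol u=\mu\boldsymbol u$ for a positive vector $\boldsymbol u$. The symmetric weights $s_{kl}=(P_{kl}u_l+P_{lk}u_k)/2$ satisfy $\sum_ls_{kl}=\mu u_k$.

Partition the indices into $m$ classes so as to minimize the total weight of pairs of distinct indices in a common class. Moving $k$ cannot lower this total, so the weight between $k$ and the rest of its class is at most $\mu u_k/m<u_k$.

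For each class $F$, the symmetric part of $(M_{kl}u_l)_{k,l\in F}$ is therefore strictly diagonally dominant with a positive diagonal, and hence positive definite. Thus this matrix is nonsingular, and the columns in $F$ are independent. □

**Theorem 2.** *If a test in $\mathcal T(K,r)$ with $r\ge2$ has affine $\boldsymbol T$, then $C\ge r^{K/(r-1)}$.*

*Proof:* We use the standard fact that a list of vectors has at least as many subset sums as linearly independent sublists. To see this, discard zero vectors and choose a remaining vector $\boldsymbol a$. Let $Z$ be the set of subset sums of the others. On each line parallel to $\boldsymbol a$ that meets $Z$, the set $Z\cup(Z+\boldsymbol a)$ has at least one more point than $Z$. These lines correspond to the subset sums of the other vectors in the quotient by $\mathbb R\boldsymbol a$. Independent sublists satisfy the same recursion with equality, according to whether they contain $\boldsymbol a$. The fact follows by induction.

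Let $g(\boldsymbol z)=\sum_F\prod_{l\in F}z_l$, summed over the independent sets $F$ of columns of $\boldsymbol M$, including the empty set. Then $C\ge g(\boldsymbol1)$. For every matroid on $K$ elements, the polynomial $\sum_Fy^{K-|F|}\prod_{l\in F}z_l$, summed over its independent sets, is log-concave on the positive orthant (Anari, Liu, Oveis Gharan, & Vinzant, 2024; Brändén & Huh, 2020). Setting $y=1$ and using continuity shows that $\log g$ is concave on $[0,\infty)^K$.

Let $F_1,\dots,F_m$ be the classes from Lemma 5. The vector $\boldsymbol1$ is the average of the vectors $m\boldsymbol1_{F_i}$, and $g(m\boldsymbol1_{F_i})=(1+m)^{|F_i|}$. Hence $g(\boldsymbol1)\ge(1+m)^{K/m}=r^{K/(r-1)}$. □

## 4. Tests That Attain the Bounds

To apply Lemma 1, we must match means and covariances exactly, using finitely many items from a prescribed model. The following lemma turns positive real item weights into an actual list of items.

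**Lemma 6.** *Let $\Phi$ be a smooth map from a connected open subset of a Euclidean space into a finite-dimensional vector space. Suppose its values span $\mathcal V$ and have $\boldsymbol0$ in their closure. Let $\boldsymbol y$ be interior, relative to $\mathcal V$, to the convex cone generated by these values. Then, for every sufficiently large real $\lambda$, the vector $\lambda\boldsymbol y$ is a finite sum of values of $\Phi$.*

*Proof:* A linear functional that annihilates all derivatives of $\Phi$ is constant on its values, and the closure assumption makes that constant zero. The derivatives at finitely many points therefore span $\mathcal V$. Apply the submersion theorem to the sum of copies of $\Phi$ at these points. It shows that the set $\mathcal S$ of finite sums contains a ball $B(\boldsymbol z,\delta)$ of $\mathcal V$. Thus $\mathcal S$ contains $B(i\boldsymbol z,i\delta)$ for every positive integer $i$.

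For small $\eta>0$, we can write $\boldsymbol y-\eta\boldsymbol z=\sum_ac_a\Phi(\theta_a)$, a finite sum with $c_a\ge0$. The vector

$$\lambda\boldsymbol y-\sum_a\lfloor\lambda c_a\rfloor\Phi(\theta_a)$$

stays within a bounded distance of $\lfloor\lambda\eta\rfloor\boldsymbol z$. It therefore lies in $\mathcal S$ for all large $\lambda$, and so does $\lambda\boldsymbol y$. □

We check interiority by the separating hyperplane theorem. It suffices to show that any linear functional $\Lambda$ on $\mathcal V$ with $\Lambda\circ\Phi\ge0$ and $\Lambda(\boldsymbol y)\le0$ must vanish.

### 4.1. The Compensatory GDM

The next lemma is nearly a converse to Lemma 2 for affine means.

**Lemma 7.** *Let $\boldsymbol M$ have positive entries, and suppose column $l$ satisfies (1) for every $l$. There is a GDM test in $\mathcal T(K,r)$ with constant $\boldsymbol S$ and with $\boldsymbol T(\boldsymbol\alpha)=\boldsymbol T(\boldsymbol0)+\lambda\boldsymbol M\boldsymbol\alpha$ for some $\lambda>0$.*

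*Proof:* The vertices of the polytope $\{\boldsymbol x\in[0,1]^K:x_l=1,\ \sum_kx_k\le r\}$ are the binary vectors $\boldsymbol q$ with $l\in\boldsymbol q$ and $|\boldsymbol q|\le r$. Column $l$ of $\boldsymbol M$ lies in the cone they generate. Because the inequalities are strict, it remains there after a small multiple of their sum is subtracted. The column thus equals $\sum_{\boldsymbol q\ni l}a_{\boldsymbol ql}\boldsymbol q$ with every $a_{\boldsymbol ql}>0$, and

$$\boldsymbol M\boldsymbol\alpha=\sum_{1\le|\boldsymbol q|\le r}\Big(\sum_{l\in\boldsymbol q}a_{\boldsymbol ql}\alpha_l\Big)\boldsymbol q.\tag{5}$$

Fix $\boldsymbol q$. For a GDM item with this row, put $w=p(1-p)$ and

$$\Phi(\beta,\boldsymbol\gamma)=\big(p(\cdot)-p(\boldsymbol0),\ w(\cdot)-w(\boldsymbol0)\big),$$

a pair of functions on $\{0,1\}^{\boldsymbol q}$. This tends to zero as $\beta\to-\infty$. For real $c$, we have $\int\{\sigma(\beta+c)-\sigma(\beta)\}\,d\beta=c$. Also, $\sigma(1-\sigma)$ is integrable, and its integral is invariant under shifts. Hence

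$$\int_{\mathbb R}\Phi(\beta,\boldsymbol\gamma)\,d\beta=\boldsymbol y_{\boldsymbol\gamma},\qquad \boldsymbol y_{\boldsymbol\gamma}=\Big(\boldsymbol\alpha\mapsto\sum_{l\in\boldsymbol q}\gamma_l\alpha_l,\ \ 0\Big).$$

In particular, $\boldsymbol y_{\boldsymbol\gamma}$ lies in the span $\mathcal V$ of the values of $\Phi$.

Let $\boldsymbol a=(a_{\boldsymbol ql})_{l\in\boldsymbol q}$, and suppose $\Lambda\circ\Phi\ge0$ and $\Lambda(\boldsymbol y_{\boldsymbol a})\le0$. The linear function $\boldsymbol\gamma\mapsto\Lambda(\boldsymbol y_{\boldsymbol\gamma})$ is nonnegative on the open positive orthant and vanishes at its point $\boldsymbol a$. It is therefore identically zero. The continuous nonnegative function $\Lambda\circ\Phi$ then has integral zero in $\beta$ for every $\boldsymbol\gamma$, so $\Lambda=0$ on $\mathcal V$.

By Lemma 6, for all large $\lambda$ there is a finite list of GDM items with row $\boldsymbol q$ whose total variance is constant and whose total mean is a constant plus $\lambda\sum_la_{\boldsymbol ql}\alpha_l$. Choose one $\lambda$ that works for all rows in (5), and combine the lists. Each list is nonempty, so the test is complete. □

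It remains to choose $\boldsymbol M$ with few subset sums. A matrix with all-ones diagonal blocks and zeros elsewhere has few, but it violates the requirement that each column have its unique maximum on the diagonal. One matrix of rank two repairs this for all blocks at once:

$$G_{kl}=K^2-k^2+2kl=K^2+l^2-(k-l)^2.$$

Here $0<G_{kl}\le2K^2$, and column $l$ is uniquely maximized at $k=l$. Moreover,

$$(\boldsymbol G\boldsymbol\alpha)_k=(K^2-k^2)\sum_l\alpha_l+2k\sum_ll\alpha_l.\tag{6}$$

The two sums in (6) are also the basis of the constant-weight codes of Graham and Sloane (1980).

**Theorem 3.** *Let $3\le r\le K$, and put $d=\lceil K/(r-1)\rceil$.*

1. *Some GDM test in $\mathcal T(K,r)$ collapses to a statistic with at most $K^2r^d$ values and entropy at most $\frac d2\log(5r)+2\log K$.*
2. *Some GDM test in $\mathcal T(K,K)$ collapses to $(\sum_l\alpha_l,\sum_ll\alpha_l)$. It has exactly $(K^3+5K+6)/6$ centers and satisfies $I_\infty\le2\log K+O(1)$.*

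*Proof:* For the first part, split the attributes into $d$ blocks of size at most $r-1$, and set

$$M_{kl}=1\{k\text{ and }l\text{ are in the same block}\}+\frac{G_{kl}}{4K^3}.$$

All entries are positive, and each column has its unique maximum on the diagonal. Each column sum is at most $r-\frac12<rM_{ll}$. By Lemma 7 and (6), some GDM test collapses to the $d$ block totals together with $\sum_ll\alpha_l$.

Each block total has at most $r$ values, and the last statistic has $K(K+1)/2+1\le K^2$ values. An integer random variable with variance $v$ has entropy at most $\frac12\log\{2\pi e(v+1/12)\}$. This follows by adding independent uniform noise on an interval of length one and comparing with a normal distribution. A block total has $v\le(r-1)/4$, so its entropy is at most $\frac12\log(5r)$.

For the second part, apply Lemma 7 with $\boldsymbol M=\boldsymbol G$ and $r=K$. The coefficient vectors $(K^2-k^2)_k$ and $(2k)_k$ in (6) are linearly independent, so the centers correspond exactly to the values of the two sums. When $\sum_l\alpha_l=i$, the second sum takes $i(K-i)+1$ consecutive integer values. Therefore

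$$C=\sum_{i=0}^K\{i(K-i)+1\}=\frac{K^3+5K+6}6.$$

The two sums have variances $O(K)$ and $O(K^3)$, so their joint entropy is at most $2\log K+O(1)$. Lemma 1 completes the proof. □

If only the centers are to coincide, there is an explicit additive example with $2K+1$ items. For each $k$, take an item with row $\boldsymbol e_k$ and slope 1, and an item with row $\boldsymbol1-\boldsymbol e_k$ and slope $2(k-l)^2-1$ on each attribute $l\ne k$. Add one item with row $\boldsymbol1$ and slopes

$$D+2l^2-1-\sum_{k\ne l}\{2(k-l)^2-1\},\qquad l=1,\dots,K,$$

where $D$ is large enough to make them positive. Direct addition gives $M_{kl}=D-2k^2+4kl$. Now multiply all slopes by a common small constant and use intercepts $1/4$, so that the probabilities lie in $(0,1)$. The resulting test again has $(K^3+5K+6)/6$ centers.

### 4.2. The Reduced RUM

In the Reduced RUM, all interactions between required attributes are positive and cannot cancel across items. We therefore keep the interactions, and arrange for them to depend on only a few statistics.

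**Theorem 4.** *For $3\le r\le K$, some Reduced RUM test in $\mathcal T(K,r)$ collapses to a statistic with at most $r^{6\lceil K/r\rceil}$ values.*

*Proof:* For a fixed row $\boldsymbol q$, let $\Phi(\pi,\boldsymbol\rho)=(p,p(1-p))$, which tends to zero as $\pi\to0$. We claim that, for every $\boldsymbol\rho^0\in(0,1)^{\boldsymbol q}$, the point

$$\Phi(1/3,\boldsymbol\rho^0)+\Phi(2/3,\boldsymbol\rho^0)\tag{7}$$

is interior to the cone generated by $\Phi$, in the space of all pairs of functions on $\{0,1\}^{\boldsymbol q}$.

Any linear functional $\Lambda$ on that space gives

$$\Lambda\circ\Phi=\pi A(\boldsymbol\rho)+\pi^2B(\boldsymbol\rho^2),$$

where the square is taken coordinatewise. The polynomials $A$ and $B$ are affine in each variable, and both are identically zero only if $\Lambda=0$. Suppose $\Lambda\circ\Phi\ge0$ and $\Lambda$ is nonpositive at (7). Then $\Lambda$ vanishes at both summands, so $A(\boldsymbol\rho^0)=B((\boldsymbol\rho^0)^2)=0$. Dividing by $\pi$ and letting $\pi\to0$ shows that $A\ge0$ on the open cube. Since $A$ is harmonic, the minimum principle gives $A\equiv0$. Then $B\ge0$, and the same argument gives $B\equiv0$. This proves the claim.

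Split the attributes into $\lceil K/r\rceil$ blocks of size at most $r$. We build a separate subtest for each block. Number its attributes $1,\dots,a$, write $\boldsymbol1$ for its indicator vector, and put

$$L=\Big(\sum_{l=1}^a\alpha_l,\ \sum_{l=1}^al\alpha_l,\ \sum_{l=1}^al^2\alpha_l\Big),\qquad t=\sum_{l=1}^a\alpha_l.$$

If $a\le2$, then $L$ determines the attributes of the block, and single-attribute items suffice. Suppose $a\ge3$.

For row $\boldsymbol1$, take (7) with $\rho_l^0=1/2$. For row $\boldsymbol1-\boldsymbol e_k$, take (7) with $\rho_l^0=2^{-(l-k)^2}$ for $l\neq k$. All these pairs are functions of $L$, because $t$ and $\sum_l(l-k)^2\alpha_l$ are.

Now perturb only their first components. Add $\varepsilon(a-2)t$ for row $\boldsymbol1$, and subtract $\varepsilon(t-\alpha_k)$ for row $\boldsymbol1-\boldsymbol e_k$. Each perturbation depends only on attributes in its row, and the points remain interior for small $\varepsilon>0$. By Lemma 6, finite lists of items realize $\lambda$ times these points, where $\lambda=\nu/(2\varepsilon)$ and $\nu$ is a large integer.

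For each $k$, add $\nu$ items with row $\boldsymbol e_k$ and success probabilities $1/4$ and $3/4$. Their total variance is constant, and their total mean is $\nu/4+\lambda\varepsilon\alpha_k$. Their nonconstant contributions cancel the perturbations, because

$$\sum_k\alpha_k\boldsymbol e_k-\sum_k(t-\alpha_k)(\boldsymbol1-\boldsymbol e_k)+(a-2)t\boldsymbol1=\boldsymbol0.$$

Indeed, coordinate $i$ of the left side is $\alpha_i-\{(a-1)t-(t-\alpha_i)\}+(a-2)t=0$. The subtest therefore collapses to $L$.

Finally, the number of values of $L$ is at most

$$(r+1)\Big\{\frac{r(r+1)}2+1\Big\}\Big\{\frac{r(r+1)(2r+1)}6+1\Big\}.$$

The ratio of this expression to $r^6$ decreases in $r$ and equals $420/729$ at $r=3$. Multiplying over the blocks proves the theorem. □

### 4.3. The Worst Case

Let $I^*(K,r)$ be the infimum of $I_\infty$ over $\mathcal T(K,r)$, and let $C^*(K,r)$ be the minimum of $C$. Let $C^*_{\rm aff}(K,r)$ be the minimum of $C$ over those tests in $\mathcal T(K,r)$ that have affine $\boldsymbol T$.

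**Theorem 5.** *Let $3\le r\le K$.*

1. *Both $I^*(K,r)$ and $\log C^*(K,r)$ lie between $\frac14(K/r)\log r$ and $5(K/r)\log r$.*
2. *As $r\to\infty$ and $K/r\to\infty$,*
$$I^*(K,r)=(1+o(1))\frac K{2r}\log r.$$
3. *$r^{K/(r-1)}\le C^*_{\rm aff}(K,r)\le K^3r^{K/(r-1)}$.*
4. *$\frac32\log K-O(1)\le I^*(K,K)\le2\log K+O(1)$.*

*All four statements remain true if only GDM tests are allowed. The first remains true for Reduced RUM tests, with 12 in place of 5.*

*Proof:* The lower bounds in the first three parts are Theorems 1 and 2. The upper bounds come from Theorem 3 and Lemma 1, as follows. For the first part, use $d\le\frac52K/r$ and $\log K\le(K/r)\log r$. For the second, use $d\sim K/r$ and

$$\log K=\log r+\log(K/r)=o((K/r)\log r).$$

For the third, the tests of Theorem 3 have affine $\boldsymbol T$, and $r^d\le Kr^{K/(r-1)}$. The Reduced RUM statement follows from Theorem 4 and $\lceil K/r\rceil\le2K/r$.

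The upper bound in the fourth part is in Theorem 3. For its lower bound, consider the patterns that share a center. By Lemma 2, no two of them are comparable coordinatewise. Nor can they include both $\boldsymbol\alpha+\boldsymbol e_k$ and $\boldsymbol\alpha+\boldsymbol e_l$ with $k\ne l$, since the two increments from $\boldsymbol T(\boldsymbol\alpha)$ have different unique largest coordinates. They therefore form an antichain with pairwise Hamming distances at least 3. Every such family has $O(2^KK^{-3/2})$ members (Gunby, He, Narayanan, & Spiro, 2022, Theorem 1.1). Hence $H(\boldsymbol T(\boldsymbol\alpha))\ge\frac32\log K-O(1)$, and Lemma 1 applies. □

## 5. Discussion

Completeness and monotonicity guarantee that sum-scores separate all classes when no item requires more than two attributes. Beyond that point, they guarantee information of order $(K/r)\log r$ and no more. Already at $r=3$, a correctly specified and complete GDM test can limit every classifier based on $\boldsymbol W$ to a long-test success probability of at most $K^3(\sqrt3/2)^K$, although its single-attribute items classify consistently. Data from other independent examinees do not help, since the bound allows the item parameters to be known. This gives a quantitative reason to keep the single-attribute scores separate, as the augmented statistics of Chiu and Köhn (2015b, 2016) do.

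These are worst-case results. The exact coincidences require special parameter values, and Lemma 6 does not control the length of the base test or the strength of its items. We make no claim that operational tests are typically close to these examples. For fixed $n$, however, the law of $\boldsymbol W^{(n)}$ is continuous in the item parameters. At any sufficiently large prescribed $n$, nearly the same loss therefore occurs on an open set of parameters.

Some constants remain undetermined. Theorem 5 gives the leading constant for retained information when $r$ and $K/r$ grow, and the exact exponential rate for the number of affine centers at every fixed $r$. For general monotone tests, our bounds on $\log C^*(K,r)$ differ by a factor tending to two in the former regime. We do not know whether Theorem 2 holds without the affine assumption. The coefficient of $\log K$ in $I^*(K,K)$ and the best constant for the Reduced RUM are also left open.
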